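\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\tl}{\theta_{\mathrm{loc}}}
\newcommand{\tg}{\theta_{\mathrm{glob}}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{The Sharp Matchability Threshold\\ for Shuffled Stochastic Blockmodels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lyzinski showed that two $\rho$-correlated stochastic blockmodel graphs become matchable, meaning that minimizing edge disagreements recovers their vertex correspondence, when $\rho$ is of order $\sqrt{\log n/n}$. We prove that this transition is sharp and determine its constant. The result holds for any fixed number of blocks of linear size, any block probabilities in $(0,1)$, and all densities $p\gg\sqrt{\log n/n}$. The constant is the larger of a local threshold, at which transpositions stop improving the objective, and a global threshold given by a finite-dimensional variational formula. Either can be strictly the larger. We also show that shuffling the labels destroys $(1+o(1))\min\{n^2\rho^2/4,\,n\log n\}$ nats of mutual information, which proves a conjecture of Lyzinski for these models, and that matching adds back $(1+o(1))n\log n$ nats at every correlation. The information transition and the matchability transition coincide exactly when all edges have asymptotically the same variance.
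\end{abstract}

\section{Introduction}

Statistical procedures for a pair of networks usually need to know which vertex of one network corresponds to which vertex of the other. When this correspondence is missing, the standard remedy is graph matching: one graph is relabeled so that it disagrees with the other on as few edges as possible. How much correlation does this remedy need, and how much of the information in the missing labels does it restore?

Lyzinski \cite{L} studied these questions in the $\rho$-correlated stochastic blockmodel with fixed block probabilities. His main result \cite[Theorems 10 and 12]{L} gives unspecified constants $0<\beta<\alpha$ such that graph matching succeeds if $n\rho^2\ge\alpha\log n$ and fails if $n\rho^2\le\beta\log n$. For $n\rho^2\gg\log n$ he also bounded the information lost by shuffling between $\Omega(n\rho^2)$ and $O(n\log n)$, and for $n\rho^2\ll\log n$ he conjectured that a constant fraction of the information is lost.

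Sharp thresholds have since been found in two settings. The first is that of homogeneous graphs. Following Cullina and Kiyavash \cite{CK} and, for Gaussian weights, Ganassali \cite{G}, Wu, Xu and Yu \cite{WXY} settled the Erd\H{o}s--R\'enyi case. At the densities considered here their threshold is $n\rho^2=4\log n$. The second is that of sparse inhomogeneous graphs \cite{RS,RS2,YC,V}, where recovery is governed by the connectivity and local density of the intersection graph. For dense graphs with several blocks, the results we know of \cite{L,OGE,LS} do not determine the constant.

We determine it here (Theorem \ref{thm:main}), and the answer has a feature that the dense homogeneous case lacks. The converse bounds for exact recovery in \cite{L,G,WXY} come from exhibiting a transposition that improves on the true alignment. In a blockmodel, transpositions can give the wrong threshold: the true alignment may beat every permutation that moves a small fraction of the vertices and still lose to a distant one. To locate this second obstruction we compute the optimal value of the graph matching problem, and the fraction of each block that it mismatches, in terms of a variational problem (Theorem \ref{thm:opt}). The same estimates give the leading order of the information lost by shuffling (Theorem \ref{thm:loss}) and gained by matching (Theorem \ref{thm:gain}).

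\medskip
\noindent{\bf Note:} Logarithms are natural, and w.h.p.\ means with probability tending to $1$. The positive constants $c,C$ may change from line to line and do not depend on $n$. For a nonnegative vector $x$ we write $|x|=\sum_ax_a$.

\section{Background and Definitions}

\subsection{Correlated stochastic blockmodels}\label{S:model}

Let $V=[n]$ be partitioned into blocks $V_1,\dots,V_K$ of sizes $n_1,\dots,n_K$. For a symmetric $K\times K$ matrix such as $\Lambda$, and a pair $e\in\binom V2$ with endpoints in $V_a$ and $V_b$, we write $\Lambda_e=\Lambda_{ab}$.

\begin{defn}
Graphs $(G_1,G_2)$ with adjacency matrices $(A,B)$ are \emph{$\rho$-correlated stochastic blockmodel graphs} ($\rho$-SBM) if the vectors $(A_e,B_e)$, $e\in\binom V2$, are independent, and $A_e$ and $B_e$ are Bernoulli$(\Lambda_e)$ variables with correlation $\rho\in[0,1]$.
\end{defn}

The following assumptions are in force throughout. The number $K$ is fixed and $n_a/n\to\gamma_a>0$. Moreover
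\[
\Lambda=p\,\Gamma,\qquad p=p_n\in(0,1],\qquad p\to p_0,\qquad np^2/\log n\to\infty,
\]
where $\Gamma\in(0,1)^{K\times K}$ is fixed and symmetric. Fixed block probabilities, as in \cite{L}, correspond to $p=1$. We take the rows of $\Gamma$ to be distinct, since blocks with equal rows can be merged. Put
\[
q=\sqrt{\frac{\log n}{n}},\qquad v_{ab}=\Gamma_{ab}(1-p_0\Gamma_{ab}),\qquad d_a=\sum_b\gamma_bv_{ab},\qquad s_a=\sum_b\gamma_bv_{ab}^2 .
\]
Thus $\mathrm{Var}(A_e)=(1+o(1))pv_e$.

\subsection{Shuffling, matching and matchability}

Let $\Pi(n)$ be the group of permutations of $V$, and $\Pi^*$ the subgroup that preserves every block. A permutation $\pi$ acts on pairs by $\pi\{i,j\}=\{\pi(i),\pi(j)\}$, and hence on graphs. The \emph{shuffled graph} is $\bs(G_2)$, where $\bs$ is uniform on $\Pi(n)$ and independent of $(G_1,G_2)$.

Minimizing $\|A-PBP^T\|_F$ over permutation matrices is equivalent to maximizing
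\[
S(\pi)=\sum_{e}A_eB_{\pi e}
\]
over all of $\Pi(n)$. Let $\Opt$ be the set of maximizers. The next definition is from \cite{L}.

\begin{defn}
The graphs $G_1,G_2$ are \emph{matchable} if $\Opt=\{\id\}$. The \emph{matched graph} is $\widehat G=\widehat\pi^{-1}(G_2)$, where $\widehat\pi$ is uniform on $\Opt$.
\end{defn}

\noindent The law of $(G_1,\widehat G)$ does not change if $G_2$ is shuffled before it is matched.

\section{Matchability and information loss}

\subsection{The sharp phase transition}

The \emph{profile} of a set $T\subseteq V$ is the vector with coordinates $\gamma_a|T\cap V_a|/n_a$. It lies in the box $\mathcal X=\prod_a[0,\gamma_a]$. We write $x(\pi)$ for the profile of the set of vertices moved by $\pi$. For $x\in\mathcal X$ and $\lambda\in(0,\infty)^K$ define
\begin{align*}
L(x)&=\sum_{a,b}v_{ab}\,x_a\Big(\gamma_b-\frac{x_b}2\Big),\\
\Phi(x,\lambda)&=\sum_a\lambda_ax_a+\sum_{a,b}v_{ab}^2\left(\frac{x_a(\gamma_b-x_b)}{2\lambda_a}+\frac{x_ax_b}{4\min(\lambda_a,\lambda_b)}\right),\qquad
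M(x)=\inf_\lambda\Phi(x,\lambda).
\end{align*}
Here $L(x)$ measures the signal given up by moving a set with profile $x$, and $M(x)$ measures the chance agreement gained by rearranging that set optimally. Set
\[
\tl=\max_a\frac{2\sqrt{s_a}}{d_a},\qquad \tg=\sup_{x\in\mathcal X\setminus\{0\}}\frac{M(x)}{L(x)},\qquad \theta_*=\max(\tl,\tg).
\]
These constants are finite and depend only on $(\gamma,v)$; see Section \ref{S:ex}. Our main result, proved in Section \ref{P:main}, replaces both constants of \cite{L} by $\theta_*^2$.

\begin{theorem}\label{thm:main}
Let $(G_1,G_2)\sim\rho$-SBM and fix $\epsilon>0$.
\begin{itemize}
\item[i.] If $\rho\ge(\theta_*+\epsilon)\sqrt{\log n/n}$, then w.h.p.\ $G_1$ and $G_2$ are matchable.
\item[ii.] If $\rho\le(\theta_*-\epsilon)\sqrt{\log n/n}$, then w.h.p.\ $\id\notin\Opt$, so $G_1$ and $G_2$ are not matchable.
\end{itemize}
\end{theorem}

The constant $\tg$ comes from the following description of the optimal matchings, which holds on both sides of the transition. It is proved in Section \ref{P:opt}.

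\begin{theorem}\label{thm:opt}
Let $(G_1,G_2)\sim\rho$-SBM with $\rho/q\to\theta\in[0,\infty)$, and put $\Psi_\theta=M-\theta L$. The following limits hold in probability.
\begin{itemize}
\item[i.] $\displaystyle\frac{\max_\pi S(\pi)-S(\id)}{p\sqrt{n^3\log n}}\to\max_{\mathcal X}\Psi_\theta$.
\item[ii.] $\max_{\pi\in\Opt}\mathrm{dist}\big(x(\pi),\operatorname{argmax}\Psi_\theta\big)\to0$.
\item[iii.] $\log|\Opt|/(n\log n)\to0$.
\end{itemize}
In particular, w.h.p.\ every optimal matching errs on $o(n)$ vertices if $\theta>\tg$, and on $\Omega(n)$ vertices if $\theta<\tg$.
\end{theorem}

\begin{remark}
For $K=1$ we have $\theta_*=2$, the threshold of \cite[Theorem 4]{WXY}. For $K=1$, $\rho=0$ and $p\to0$, part i.\ of Theorem \ref{thm:opt} is due to Du, Gong and Huang \cite{DGH}. Chance agreement after matching, and its link to matchability, were studied empirically by Fishkind et al.\ \cite{F}.

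Our proofs borrow several ideas. The upper bound on the optimum is a nested first moment bound, as in the generalized random energy models of Derrida \cite{D} and Bolthausen and Kistler \cite{BK}. The lower bound boosts a small probability by concentration, a device of Frieze \cite{Fr} that is also used in \cite{DGH}. It divides the cost of an edge between its endpoints, as in the load balancing of Hajek \cite{H}, which was applied to sparse alignment in \cite{Du,V}. The orbit computation and the truncation on sets of fixed points in Lemma \ref{lem:mix} follow \cite{WXY2}. The second moment argument for transpositions follows \cite{L,G,WXY}.
\end{remark}

\subsection{Information lost in the shuffle}

The next theorem, proved in Section \ref{P:loss}, closes the gap between the bounds of \cite[Theorem 8]{L}.

\begin{theorem}\label{thm:loss}
Let $(G_1,G_2)\sim\rho$-SBM.
\begin{itemize}
\item[i.] For every sequence $\rho\in[0,1]$,
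\[
I(G_1;G_2)-I(G_1;\bs(G_2))=(1+o(1))\min\{n^2\rho^2/4,\ n\log n\}.
\]
\item[ii.] If $\rho\le(2-\epsilon)q$ for a fixed $\epsilon\in(0,2)$, then $I(G_1;\bs(G_2))=O(\rho^2)$.
\end{itemize}
\end{theorem}

If $\rho>0$ and $\rho/q\to\theta<\infty$, then $I(G_1;G_2)\sim n^2\rho^2/4$, so the fraction of information lost tends to $\min(1,4/\theta^2)$. Conjecture 13 of \cite{L} asserts that this fraction is $\Theta(1)$ when $\theta=0$. Under our assumptions it is $1-O(n^{-2})$ for every $\theta<2$.

\begin{remark}
For dense Erd\H{o}s--R\'enyi graphs below the threshold, \cite[Proposition 1]{WXY} already gives $I(G_1;\bs(G_2))=o(1)$.
\end{remark}

\subsection{Information restored by matching}

It is shown in \cite[Theorem 14]{L} that matching restores all but $o(1)$ nats when $\rho\gg q$, and it is suggested there that much is restored at lower correlations too. The following result, proved in Section \ref{P:gain}, gives the leading order at all correlations.

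\begin{theorem}\label{thm:gain}
Let $(G_1,G_2)\sim\rho$-SBM. For every sequence $\rho\in[0,1]$,
\[
I(G_1;\widehat G)-I(G_1;\bs(G_2))=(1+o(1))\,n\log n .
\]
\end{theorem}

For $\theta\ge2$ the gain equals the loss to leading order. This is so even for $2\le\theta<\tg$, where the matching is wrong on a positive fraction of the vertices. For $\theta<2$ the gain exceeds the loss, so matching creates dependence that was not in the data.

\section{The threshold in examples}\label{S:ex}

Write $\bar d=\sum_a\gamma_ad_a$ and $\bar s=\sum_a\gamma_as_a$. The following is proved in Section \ref{P:ex}.

\begin{proposition}\label{prop:ex}
\begin{itemize}
\item[i.] Always $\tg\le\sqrt2\,\tl$. If all $v_{ab}$ are equal, then $\tl=\tg=2$. Otherwise $\tl>2$ and $\tg>2$.
\item[ii.] If $\gamma_a=1/K$, $v_{aa}=v_{\rm in}$ and $v_{ab}=v_{\rm out}$ for all $a\ne b$, then
\[
\tl^2=\tg^2=\frac{4K\,(v_{\rm in}^2+(K-1)v_{\rm out}^2)}{(v_{\rm in}+(K-1)v_{\rm out})^2}.
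\]
\item[iii.] If $(1-\min_a\gamma_a)\bar s\le\bar d^{\,2}$ and $\max_av_{aa}\le2\bar s/\bar d$, then $\tg\le2\sqrt{\bar s}/\bar d$.
\end{itemize}
\end{proposition}

By part i., the duality between matchability and information loss proposed in \cite{L} extends to the constants if and only if $v$ is constant. By part ii., $\theta_*^2$ can be as close to $4K$ as we like, so the two transitions can be far apart.

Neither term in the definition of $\theta_*$ can be dropped. Consider first the model simulated in \cite[Section 4]{L}, with three equal blocks and
\[
\Lambda=\begin{pmatrix}0.5&0.3&0.2\\0.3&0.5&0.3\\0.2&0.3&0.5\end{pmatrix}.
\]
Here $\tl^2=12(0.1322)/0.62^2\approx4.127$, while part iii.\ gives $\tg^2\le36(0.4151)/1.91^2<4.097$. So $\theta_*=\tl$. For $\tg<\theta<\tl$ the optimal matching is wrong, but only on $o(n)$ vertices.

Next take $\gamma=(0.95,0.05)$, $\Lambda_{11}=0.05$ and $\Lambda_{12}=\Lambda_{22}=0.5$. Then $\tl^2\approx6.346$. At $x=(\gamma_1,0)$ only $\lambda_1$ enters $\Phi$, and minimizing over it gives
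\[
\tg^2\ge\frac{M(x)^2}{L(x)^2}=\frac{4(\gamma_1v_{11}^2+2\gamma_2v_{12}^2)}{(\gamma_1v_{11}+2\gamma_2v_{12})^2}\approx6.827 .
\]
For $\tl<\theta<\tg$, the true alignment beats all other permutations within a linear distance of it (Proposition \ref{prop:small}), and yet it is not optimal.

\section{Discussion and future work}

Theorem \ref{thm:main} shows that the matchability of a dense blockmodel is decided by its block proportions and edge variances. It concerns the graph matching objective, and its converse makes no claim about other estimators. The second example above also carries a practical warning: checking that the true alignment is a local optimum can underestimate the correlation needed for matchability.

Several questions remain. We have not studied the window $\rho=(\theta_*+o(1))q$, the rate at which the error probabilities vanish, or blocks of sublinear size. The condition $np^2\gg\log n$ enters in two ways. It makes the relevant deviations Gaussian, and it makes sending a vertex to the wrong block cost more than chance agreement can repay. Both properties fail when $np^2\asymp\log n$, where we expect a different formula.

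\appendix
\section{Proofs and supporting results}

Put $\bar A_e=A_e-\Lambda_e$, $\bar B_e=B_e-\Lambda_e$ and $w_e=\Lambda_e(1-\Lambda_e)$. The scale of the objective per vertex is
\[
\mu=npq=p\sqrt{n\log n}.
\]
Our assumptions give $q=o(p)$, $\log n=o(\mu)$ and $\mu=o(np^2)$. Let $k(\pi)$ be the number of vertices moved by $\pi$, and $\mathcal E(T)$ the set of pairs that meet $T$. All $o(\cdot)$ and $O(\cdot)$ bounds are deterministic and uniform over the sets and permutations involved.

We realize the model as follows. Let $B'$ be an independent copy of $A$. Independently for each $e$, let $B_e=A_e$ with probability $\rho$, and $B_e=B'_e$ otherwise. In particular, for all pairs $e,f$,
\[
\e\bar A_e\bar B_f=\rho w_e\one\{e=f\},\qquad \e(\bar A_e\bar B_f)^2=O(p^2+\rho p).
\]

\subsection{Supporting lemmas}

\begin{lemma}\label{lem:bern}
Let $(\xi_e)_{e\in\binom V2}$ be independent, let $\pi\in\Pi(n)$, and let $D\subseteq\binom V2$. For $e\in D$ let $Y_e$ be a function of $(\xi_e,\xi_{\pi e})$ with $|Y_e|\le3$. There is an absolute constant $C$ such that, for $t>0$, with probability at least $1-6e^{-t}$,
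\[
\Big|\sum_{e\in D}(Y_e-\e Y_e)\Big|\le C\Big(t\sum_{e\in D}\e Y_e^2\Big)^{1/2}+Ct .
\]
\end{lemma}
\begin{proof}
Color the pairs with three colors so that $e$ and $\pi e$ have different colors whenever $e\ne\pi e$. This can be done on each orbit of $\pi$. Within one color the sets $\{e,\pi e\}$ are disjoint, so the $Y_e$ are independent. Apply Bernstein's inequality to each color.
\end{proof}

At most $n^k$ permutations move exactly $k$ vertices. Hence, if each $\pi\neq\id$ is assigned a bounded number of such sums, then w.h.p.\ all the bounds hold with $t=3k(\pi)\log n$. We call this the \emph{uniform form} of Lemma \ref{lem:bern}.

Next we remove the means. Define
\[
N(\pi)=|\{e:\Lambda_{\pi e}\ne\Lambda_e\}|,\qquad X(\pi)=\sum_{e:\,\Lambda_{\pi e}=\Lambda_e}\bar A_e\bar B_{\pi e}.
\]

\begin{lemma}\label{lem:center}
If $\pi\in\Pi^*$, then $S(\pi)-S(\id)=X(\pi)-X(\id)$. W.h.p., for all $\pi\in\Pi(n)$,
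\[
S(\pi)-S(\id)\le X(\pi)-X(\id)-cp^2N(\pi)+Ck(\pi)\log n .
\]
\end{lemma}
\begin{proof}
Expanding the products shows that $S(\pi)-S(\id)-X(\pi)+X(\id)$ equals
\[
-\frac12\sum_e(\Lambda_{\pi e}-\Lambda_e)^2+\sum_{e:\,\Lambda_{\pi e}\ne\Lambda_e}\Big[(\Lambda_{\pi e}-\Lambda_e)(\bar A_e-\bar B_{\pi e})+\bar A_e\bar B_{\pi e}\Big].
\]
This vanishes on $\Pi^*$. In general the first term is at most $-2cp^2N(\pi)$. The second has $N(\pi)$ summands, each with mean $0$ and second moment $O(p^2)$. By the uniform form of Lemma \ref{lem:bern} it is at most $C\sqrt{p^2N(\pi)k(\pi)\log n}+Ck(\pi)\log n$. The inequality between arithmetic and geometric means finishes the proof.
\end{proof}

\begin{lemma}\label{lem:net}
Let $v_0=\min_{a,b}v_{ab}$. For each $\epsilon>0$ there is a finite set $\mathcal L\subset[v_0/2,\infty)^K$ such that $\min_{\lambda\in\mathcal L}\Phi(x,\lambda)\le M(x)+\epsilon$ for all $x\in\mathcal X$. Consequently $M$ is continuous.
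\end{lemma}
\begin{proof}
Replace each $\lambda_a$ by $\max(\lambda_a,h)$. The resulting value of $\Phi$ is continuous and piecewise smooth in $h$, with derivative at most
$(1-v_0^2/(4h^2))\sum_{a:\lambda_a<h}x_a$.
So raising all coordinates to at least $v_0/2$ does not increase $\Phi$. Lowering all coordinates to at most $R\geq1$ increases $\Phi$ by at most $1/R$. It remains to use the uniform continuity of $\Phi$ on $\mathcal X\times[v_0/2,R]^K$. Finally, $M$ is a uniform limit of continuous functions.
\end{proof}

The last lemma bounds the divergence between independent graphs and graphs with a planted alignment. Let $T\subseteq V$ be such that each $T_a=T\cap V_a$ is empty or has size $\Omega(n)$. Let $\Pi_T$ be the group of permutations in $\Pi^*$ that fix every vertex outside $T$. Let $r_e\in[0,Cq]$ satisfy $r_{\pi e}=r_e$ for all $\pi\in\Pi_T$. Let $Q$ be the law under which $A$ and $B$ are independent with their given marginals. For $\pi\in\Pi_T$ put
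\[
\ell_\pi=\prod_e\Big(1+\frac{r_e\bar A_e\bar B_{\pi e}}{w_e}\Big),\qquad \bar\ell=\frac1{|\Pi_T|}\sum_{\pi\in\Pi_T}\ell_\pi,\qquad P_\pi=\ell_\pi Q,\qquad \bar P=\bar\ell\,Q .
\]
Each factor is $1+O(q/p)=1+o(1)$. Under $P_\pi$ the vectors $(A_e,B_{\pi e})$ are independent, with the same marginals as under $Q$ and with correlation $r_e$. Write $\e_{\id}$ for expectation under $P_{\id}$. Let $F_\pi$ be the set of fixed points of $\pi$ in $T$, and for $F\subseteq T$ put
\[
R(F)=\frac12\sum_{e\subseteq F\cup(V\setminus T)}r_e^2 .
\]

\begin{lemma}\label{lem:mix}
For large $n$ there is an event $\mathcal G$ such that the following hold.
\begin{itemize}
\item[i.] $\e_{\id}\ell_\pi=\prod_O(1+r_O^{2|O|})$, where $O$ runs over the orbits of $\pi$ on pairs and $r_O$ is the value of $r_e$ on $O$.
\item[ii.] $\e_{\id}[\ell_\pi\one_{\mathcal G}]\le\exp\{R(F_\pi)+o(n\log n)\}$ for all $\pi\in\Pi_T$.
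\item[iii.] $\KL(\bar P\|Q)\le\log\e_{\id}\bar\ell$, and $\KL(\bar P\|Q)\le\log\big(\e_{\id}[\bar\ell\one_{\mathcal G}]+e^{-n}\big)+n^2e^{-n}$.
\item[iv.] $\KL(\bar P\|Q)\le\max_{F\subseteq T}\{R(F)-|F|\log n\}+o(n\log n)$.
\end{itemize}
\end{lemma}
\begin{proof}
The expectation $\e_{\id}\ell_\pi=\e_Q[\ell_{\id}\ell_\pi]$ factors over orbits. The $2|O|$ factors belonging to $O$ form a cycle in which each of the centered variables $\bar A_e,\bar B_e$, $e\in O$, occurs in two adjacent factors. On expanding, only the empty product and the full product have nonzero mean. So $O$ contributes $1+r_O^{2|O|}$, which proves i.

Put $y_e=r_e\bar A_e\bar B_e/w_e$. Then $|y_e|=o(1)$, $\e_Qy_e=0$ and $\e_Qy_e^2=r_e^2$. Taylor expansion gives
\begin{equation}\label{eq:edgeinfo}
\e_{\id}\log(1+y_e)=(1+o(1))r_e^2/2,\qquad \e_{\id}\log^2(1+y_e)=O(q^2).
\end{equation}
Apply Lemma \ref{lem:bern} with $t=2n$ for each $F\subseteq T$. We obtain an event $\mathcal G$ with $P_{\id}(\mathcal G^c)\le e^{-n}$ on which
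\[
\sum_{e\subseteq F\cup(V\setminus T)}\log(1+y_e)\le R(F)+o(n\log n)\qquad\text{for all }F\subseteq T.
\]
With $F=F_\pi$, this bounds the factors of $\ell_\pi$ indexed by pairs of fixed points. The other pairs form orbits of which at most $n/2$ are singletons. By the computation for i., the product of their factors has expectation at most $\exp(Cnq^2+Cn^2q^4)=\exp(O(\log^2n))$. This proves ii.

Since $\bar\ell$ is invariant under relabeling $B$ by an element of $\Pi_T$, we have $\KL(\bar P\|Q)=\e_{\id}\log\bar\ell$. Also $\log\bar\ell\le\log(\bar\ell\one_{\mathcal G}+\one_{\mathcal G^c})+n^2\one_{\mathcal G^c}$. Jensen's inequality gives both bounds in iii.

Finally, $m(m-1)\cdots(m-f+1)\ge(m!)^{f/m}\ge(m/e)^f$. So the proportion of $\Pi_T$ that fixes $F$ pointwise is at most $C^nn^{-|F|}$. Summing ii.\ over the at most $2^n$ sets $F$ and using iii.\ gives iv., as the maximum there is nonnegative.
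\end{proof}

\subsection{Proof of Theorem \ref{thm:opt}}\label{P:opt}

We first reduce to independent graphs, and then bound their overlap from below and from above.

\medskip\noindent\emph{Step 1: Decoupling.}
Define $S'$ and $X'$ like $S$ and $X$, with $B'$ in place of $B$. The difference $X(\pi)-X'(\pi)$ is a sum of terms $\bar A_e(B_{\pi e}-B'_{\pi e})$. Such a term has mean $\rho w_e\one\{\pi e=e\}$ and second moment at most $2\rho p$. By the uniform form of Lemma \ref{lem:bern}, w.h.p.\ each of these sums differs from its mean by
\[
O\big(\sqrt{\rho pn^3\log n}+n\log n\big)=o(n\mu).
\]
If $T$ is the set moved by $\pi$, then the pairs with $\pi e\ne e$ are those of $\mathcal E(T)$, with at most $n/2$ exceptions. So $\rho\sum_{e:\pi e\ne e}w_e=n\mu(\theta L(x(\pi))+o(1))$. Hence w.h.p., for all $\pi$,
\begin{equation}\label{eq:dec}
X(\pi)-X(\id)=X'(\pi)-X'(\id)-n\mu\big(\theta L(x(\pi))+o(1)\big).
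\end{equation}

\medskip\noindent\emph{Step 2: The lower bound.}
We show that for each fixed $x\in\mathcal X$ and $\epsilon>0$, w.h.p.
\begin{equation}\label{eq:lower}
\max_\pi S(\pi)-S(\id)\ge n\mu\,(\Psi_\theta(x)-\epsilon).
\end{equation}
This is trivial for $x=0$. Otherwise choose $T_a\subseteq V_a$ of size $\lfloor n_ax_a/\gamma_a\rfloor$ and let $T=\bigcup_aT_a$. Divide $\mathcal E(T)$ into classes $\kappa$, each with a mass $\nu_\kappa$ and a set $J_\kappa$ of blocks:
\begin{itemize}
\item pairs between $T_a$ and $V_b\setminus T_b$, with $\nu_\kappa=x_a(\gamma_b-x_b)$ and $J_\kappa=\{a\}$;
\item pairs between $T_a$ and $T_b$ for $a<b$, with $\nu_\kappa=x_ax_b$ and $J_\kappa=\{a,b\}$;
\item pairs within $T_a$, with $\nu_\kappa=x_a^2/2$ and $J_\kappa=\{a\}$.
\end{itemize}
Classes of mass zero are empty and are discarded. Class $\kappa$ has $(\nu_\kappa+o(1))n^2$ pairs, on which $v_e$ has a constant value $v_\kappa$.

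Consider the following concave program in variables $f_{\kappa a}\ge0$, $a\in J_\kappa$:
\[
\text{maximize }\sum_\kappa\nu_\kappa v_\kappa u_\kappa,\quad u_\kappa=\Big(2\sum_{a\in J_\kappa}f_{\kappa a}\Big)^{1/2},\quad\text{subject to }\sum_{\kappa:\,a\in J_\kappa}\nu_\kappa f_{\kappa a}\le x_a\ \text{ whenever }x_a>0.
\]
The feasible set is compact and has a strictly feasible point. Since $\sup_{h\ge0}(v\sqrt{2h}-\lambda h)=v^2/(2\lambda)$, the Lagrange dual function is
\[
\sum_a\lambda_ax_a+\sum_\kappa\frac{\nu_\kappa v_\kappa^2}{2\min_{a\in J_\kappa}\lambda_a}=\Phi(x,\lambda),
\]
and it is infinite if a multiplier vanishes. By strong duality, some feasible $f$ has value $M(x)$.

For this $f$, set $r_e=qu_\kappa$ on class $\kappa$, and $r_e=0$ off $\mathcal E(T)$. For $e$ in class $\kappa$, charge the amount $u_\kappa^2/2$ to the endpoints of $e$ in $T$ as follows: an endpoint in $T_a$ pays $f_{\kappa a}$, or half of this if both endpoints are in $T_a$. By the constraints, each vertex pays at most $(1+o(1))n$ in total. A pair inside $F\cup(V\setminus T)$ is charged only to vertices of $F$. Hence $R(F)\le(1+o(1))|F|\log n$ for all $F\subseteq T$, and Lemma \ref{lem:mix} iv.\ gives
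\[
\KL(\bar P\|Q)=o(n\log n).
\]

Let $Z=\max_{\pi\in\Pi_T}S(\pi)$ and $z_0=\sum_e\Lambda_e^2$, and put $z=\lceil z_0+n\mu(M(x)-\epsilon/4)\rceil=\Theta(n^2p^2)$. Under $P_\pi$, the variable $S(\pi)$ has mean $z_0+\sum_er_ew_e=z_0+n\mu(M(x)+o(1))$ and standard deviation $O(np)=o(n\mu)$. So $\bar P(Z\ge z)\to1$. For any event $E$, data processing gives $\KL(\bar P\|Q)\ge\bar P(E)\log(1/Q(E))-\log2$. Therefore
\[
Q(Z\ge z)\ge e^{-o(n\log n)}.
\]

We now use Talagrand's inequality \cite[Theorem 7.7.1]{AS}. Suppose that a function $Z$ of independent variables changes by at most $1$ when one variable changes, and that $Z\ge z$ can always be certified by the values of $2z$ variables. The inequality states that
\[
\p\big(Z\le z-t\sqrt{2z}\big)\,\p(Z\ge z)\le e^{-t^2/4}\qquad(t>0).
\]
Our $Z$ qualifies under $Q$, as $z$ common edges certify $Z\ge z$. Take $t=\epsilon n\mu/(4\sqrt{2z})$, so that $t^2\ge c\epsilon^2n\log n$. It follows that $Z\ge z_0+n\mu(M(x)-\epsilon/2)$ w.h.p.\ under $Q$. By Chebyshev's inequality, $S(\id)=z_0+o(n\mu)$ w.h.p.\ under $Q$.

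The pair $(A,B')$ has law $Q$. So w.h.p.\ some $\pi\in\Pi_T$ satisfies
\[
X'(\pi)-X'(\id)=S'(\pi)-S'(\id)\ge n\mu(M(x)-3\epsilon/4).
\]
As $L$ is nondecreasing in each coordinate on $\mathcal X$, we have $L(x(\pi))\le L(x)$. Now \eqref{eq:dec} and the identity in Lemma \ref{lem:center} give \eqref{eq:lower}.

\medskip\noindent\emph{Step 3: The upper bound.}
Fix $\epsilon>0$ and take $\mathcal L$ from Lemma \ref{lem:net}. Fix $\lambda\in\mathcal L$, and number the blocks so that $\lambda_1\ge\dots\ge\lambda_K$; put $\lambda_{K+1}=0$. Fix $T\subseteq V$, with profile $x$, and let $T_{\le j}=T\cap(V_1\cup\dots\cup V_j)$.

For $e\in\mathcal E(T)$, let $j(e)$ be the least $j$ with $e\cap T\subseteq T_{\le j}$. Thus $\lambda_{j(e)}$ is the smallest multiplier among the endpoints of $e$ in $T$. For a permutation $\pi$ whose set of moved vertices is $T$, put $Y_e=\bar A_e\bar B'_{\pi e}\one\{\Lambda_{\pi e}=\Lambda_e\}$ and
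\[
W_j^\lambda(\pi)=\sum_{e\in\mathcal E(T):\,j(e)\le j}\left(\frac{qY_e}{p\lambda_{j(e)}}-\frac{q^2v_e^2}{2\lambda_{j(e)}^2}\right)-|T_{\le j}|\log n .
\]
The $Y_e$ are independent and centered, with $|Y_e|\le1$ and $\e Y_e^2\le w_e^2$. So $\log\e e^{tY_e}\le e^tt^2w_e^2/2$ for $t>0$. As $q/p\to0$, this gives
\[
\e\exp W_j^\lambda(\pi)\le n^{-|T_{\le j}|}e^{o(n\log n)}.
\]

Given $T$, the variable $W_j^\lambda(\pi)$ depends on $\pi$ only through its restriction to $T_{\le j}$, and there are at most $n^{|T_{\le j}|}$ such restrictions. Apply Markov's inequality, with failure probability $e^{-n}$, to the sum of $\exp W_j^\lambda$ over the restrictions. After a union bound over $T$, $j$ and $\lambda$, w.h.p.
\begin{equation}\label{eq:W}
\max_{\lambda,j,\pi}W_j^\lambda(\pi)\le o(n\log n),\qquad \sum_{\lambda\in\mathcal L}\sum_{\pi\in\Pi(n)}\exp W_K^\lambda(\pi)\le e^{o(n\log n)}.
\end{equation}

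Summation by parts yields
\[
\sum_{j=1}^K(\lambda_j-\lambda_{j+1})W_j^\lambda(\pi)=\frac qp\sum_{e\in\mathcal E(T)}Y_e-\big(\Phi(x,\lambda)+o(1)\big)n\log n .
\]
Also $X'(\pi)-X'(\id)=\sum_{e\in\mathcal E(T)}Y_e-\sum_{e\in\mathcal E(T)}\bar A_e\bar B'_e$. By Lemma \ref{lem:bern} with $t=n$, w.h.p.\ the last sum is $O(pn^{3/2}+n)=o(n\mu)$ for all $T$. We combine these facts with Lemma \ref{lem:center} and \eqref{eq:dec}, using \eqref{eq:W} for $j<K$ and the identity $(q/p)n\mu=n\log n$. W.h.p., for all $\pi\in\Pi(n)$ and $\lambda\in\mathcal L$,
\begin{equation}\label{eq:upper}
\frac{S(\pi)-S(\id)}{n\mu}\le\Phi(x(\pi),\lambda)-\theta L(x(\pi))+\Big(\min_a\lambda_a\Big)\frac{W_K^\lambda(\pi)}{n\log n}+o(1).
\end{equation}

\medskip\noindent\emph{Step 4: Conclusion.}
For each $\pi$ choose $\lambda\in\mathcal L$ with $\Phi(x(\pi),\lambda)\le M(x(\pi))+\epsilon$. By \eqref{eq:W}, the right side of \eqref{eq:upper} is at most $\Psi_\theta(x(\pi))+\epsilon+o(1)$. With \eqref{eq:lower} at a maximizer of $\Psi_\theta$, this proves i.

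It also shows that w.h.p.\ $\Psi_\theta(x(\pi))\ge\max\Psi_\theta-3\epsilon$ for all $\pi\in\Opt$. Since $\Psi_\theta$ is continuous and $\mathcal X$ is compact, ii.\ follows.

For $\pi\in\Opt$, \eqref{eq:lower} and \eqref{eq:upper} force $W_K^\lambda(\pi)\ge-(6\epsilon/v_0)n\log n$, because $\min_a\lambda_a\ge v_0/2$. The second bound in \eqref{eq:W} then gives $\log|\Opt|\le(6\epsilon/v_0+o(1))n\log n$, which proves iii.

Finally, $\Psi_\theta(0)=0$. If $\theta>\tg$ then $0$ is the only maximizer of $\Psi_\theta$, and if $\theta<\tg$ then $0$ is not a maximizer. So ii.\ gives the last assertion. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{P:main}

Theorem \ref{thm:opt} does not resolve permutations that move $o(n)$ vertices. The next two propositions show that these are governed by $\tl$.

\begin{proposition}\label{prop:small}
If $\rho/q\to\theta\in(\tl,\infty)$, then there is an $\eta>0$ such that w.h.p.\ $S(\pi)<S(\id)$ for all $\pi$ with $0<k(\pi)\le\eta n$.
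\end{proposition}
\begin{proof}
Choose $\delta>0$ with $\theta^2d_a^2/(4s_a)\ge1+4\delta$ for all $a$. Fix a block $a$, sets $U_a\subseteq T_a\subseteq V_a$ with $|T_a|\le\eta n$, and a permutation $\tau_a$ of $T_a$ with no fixed point in $U_a$. Put
\[
Z_a=\sum_{j\notin T_a}\ \sum_{i\in U_a}\bar A_{ij}\big(B_{\tau_a(i)j}-B_{ij}\big),\qquad t=\frac{\theta d_a}{2s_a}\cdot\frac qp=o(1).
\]
We first bound $\e e^{tZ_a}$. The inner sums are independent for different $j$. Fix $j$, let $w$ be the common value of $w_{ij}$ for $i\in T_a$, and put $D_i=B_{\tau_a(i)j}-B_{ij}$. Given $B$, the $\bar A_{ij}$ are independent, with mean $\rho\bar B_{ij}$ and second moment $(1-\rho)w+\rho\bar B_{ij}^2=(1+o(1))w$. So for a deterministic sequence $\epsilon_n\to0$,
\[
\e\big[e^{t\bar A_{ij}D_i}\mid B\big]\le e^{H_i},\qquad H_i=t\rho\bar B_{ij}D_i+(1+\epsilon_n)t^2wD_i^2/2 .
\]
Since $\e\bar B_{ij}D_i=-w$ and $\e D_i^2=2w$, we have $\e H_i=-t\rho w+t^2w^2+o(q^2)$. Also $|H_i|\le C(q^2/p)|D_i|=o(1)$, so $\e H_i^2=O(q^4/p)=o(q^2)$.

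Color the cycles of $\tau_a$ with three colors as in Lemma \ref{lem:bern}. The $H_i$ of one color are independent, so H\"older's inequality gives
\[
\log\e\exp\sum_{i\in U_a}H_i\le\frac13\sum_{i\in U_a}\log\e e^{3H_i}\le|U_a|\big(-t\rho w+t^2w^2+o(q^2)\big).
\]
Summing over $j\notin T_a$, for small $\eta$ and large $n$,
\[
\log\e e^{tZ_a}\le-\Big(\frac{\theta^2d_a^2}{4s_a}-C\eta-o(1)\Big)|U_a|\log n\le-(1+3\delta)|U_a|\log n .
\]
Thus $tZ_a\le\big((1+\delta)|T_a|-(1+3\delta)|U_a|\big)\log n$, except with probability $n^{-(1+\delta)|T_a|}$. There are at most $(2n)^h$ triples $(T_a,U_a,\tau_a)$ with $|T_a|=h$, and $t^{-1}\log n$ is a constant multiple of $\mu$. So w.h.p., for all blocks and all triples,
\begin{equation}\label{eq:Za}
Z_a\le-c_1\mu|T_a|+C\mu|T_a\setminus U_a|,
\end{equation}
where $c_1>0$ and $C$ do not depend on $\eta$.

Now let $\pi$ move a set $T$ of $k\le\eta n$ vertices, of which $m$ are sent to a different block. Let $T_a=T\cap V_a$ and $U_a=\{i\in T_a:\pi(i)\in V_a\}$. Extend $\pi|_{U_a}$ to a permutation $\tau_a$ of $T_a$, and let $\tau_a$ fix all other vertices.

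The terms of $X(\pi)-X(\id)$ indexed by $\{i,j\}$ with $i\in U_a$ and $j\notin T$ equal the corresponding terms of $Z_a$. At most $k^2+mn$ terms of $X(\pi)-X(\id)$ remain, and at most $k^2$ terms of each $Z_a$. Each remaining term has mean $O(qp)$ and second moment $O(p^2)$. By the uniform form of Lemma \ref{lem:bern}, w.h.p.\ for all such $\pi$,
\[
X(\pi)-X(\id)-\sum_aZ_a\le C\Big(\sqrt\eta\,k\mu+m\mu+\sqrt{mnp^2\,k\log n}+k\log n\Big).
\]

Suppose $i\in V_a$ and $\pi(i)\in V_{a'}$ with $a'\ne a$. The rows of $\Gamma$ are distinct, so $\Gamma_{ab}\ne\Gamma_{a'b}$ for some $b$. Every pair $\{i,j\}$ with $j\in V_b\setminus T$ is then counted by $N(\pi)$. Hence $N(\pi)\ge cmn$ once $\eta<\min_b\gamma_b/2$. Lemma \ref{lem:center} and \eqref{eq:Za} now give
\[
S(\pi)-S(\id)\le-(c_1-C\sqrt\eta)k\mu+Ck\log n-cmnp^2+Cm\mu+C\sqrt{mnp^2\,k\log n}.
\]
The last term is at most $cmnp^2/2+C'k\log n$. Since $\log n=o(\mu)$ and $\mu=o(np^2)$, the right side is negative for small $\eta$ and large $n$.
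\end{proof}

\begin{proposition}\label{prop:swap}
If $\rho/q\to\theta\in[0,\tl)$, then w.h.p.\ some transposition $\tau$ has $S(\tau)>S(\id)$.
\end{proposition}
\begin{proof}
Choose $a$ and $\delta>0$ such that $\beta:=(2\theta d_a+\delta)^2/(8s_a)<2$. Fix $U\subseteq V_a$ of size $\lceil n/\log n\rceil$. If $\tau$ exchanges $i,i'\in U$, then
\[
S(\tau)-S(\id)=\sum_{j\ne i,i'}Y_j^{ii'},\qquad Y_j^{ii'}=-(A_{ij}-A_{i'j})(B_{ij}-B_{i'j}).
\]
With $w=w_{ij}$, the variable $Y_j^{ii'}$ has mean $-2\rho w$ and variance $4w^2+O(\rho p)=(4+o(1))w^2$. Its conditional mean given $(A_{ij},B_{ij})$ is $-\bar A_{ij}\bar B_{ij}-\rho w$. So for distinct $i,i',i'',j$,
\[
\mathrm{Cov}(Y_j^{ii'},Y_j^{ii''})=\mathrm{Var}(\bar A_{ij}\bar B_{ij})=(1+o(1))w^2 .
\]
By Bernstein's inequality, w.h.p.\ the terms with $j\in U$ sum to $o(\mu)$ for all $i,i'$. It therefore suffices to find $i,i'\in U$ with $\Delta_{ii'}:=\sum_{j\notin U}Y_j^{ii'}\ge\delta\mu$.

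We use Kolmogorov's exponential bounds \cite[Theorem 5.2.2]{St}. They imply that a sum of independent, uniformly bounded variables with total variance $\Sigma^2$ exceeds its mean by $z\Sigma$ with probability $\exp(-(1+o(1))z^2/2)$, provided that $z\to\infty$ and $z/\Sigma\to0$.

The sum $\Delta_{ii'}$ has mean $-(2\theta d_a+o(1))\mu$ and variance $(4+o(1))np^2s_a$. The sum $\Delta_{ii'}+\Delta_{ii''}$ also has independent terms indexed by $j$, and has variance $(10+o(1))np^2s_a$. As $\mu^2=np^2\log n$ and $\log n=o(np^2)$,
\[
\p(\Delta_{ii'}\ge\delta\mu)=n^{-\beta+o(1)},\qquad \p(\Delta_{ii'}+\Delta_{ii''}\ge2\delta\mu)=n^{-8\beta/5+o(1)}.
\]
Let $W$ count the pairs $\{i,i'\}\subseteq U$ with $\Delta_{ii'}\ge\delta\mu$. Then $\e W=n^{2-\beta+o(1)}\to\infty$. Disjoint pairs give independent sums, so $\mathrm{Var}\,W\le\e W+n^{3-8\beta/5+o(1)}$. This is $o((\e W)^2)$ because $\beta<5/2$. By Chebyshev's inequality, $W>0$ w.h.p.
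\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By passing to subsequences we may assume that $\rho/q\to\theta\in[0,\infty]$. If $\theta<\tl$, then Proposition \ref{prop:swap} applies. If $\theta<\tg$, then $\max\Psi_\theta>0$ and Theorem \ref{thm:opt} i.\ applies. This proves part ii.

If $\theta_*<\theta<\infty$, then by Theorem \ref{thm:opt} w.h.p.\ every optimal permutation moves $o(n)$ vertices. By Proposition \ref{prop:small} it is then the identity.

Finally let $\theta=\infty$. If $k(\pi)=k\ge2$, the number of pairs with $\pi e\ne e$ lies between $k(n-2)/2$ and $kn$. The difference $S(\pi)-S(\id)$ is the sum of $A_eB_{\pi e}-A_eB_e$ over these pairs. Its mean is at most $-c\rho pkn$, since $\sum_e\Lambda_e\Lambda_{\pi e}\le\sum_e\Lambda_e^2$. Each term has second moment $O(p^2+\rho p)$. By the uniform form of Lemma \ref{lem:bern}, w.h.p.\ all deviations from the mean are at most $Ckn(q\sqrt{p^2+\rho p}+q^2)$. This is $o(\rho pkn)$, because $q=o(\rho)$ and $q=o(p)$.
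\end{proof}

\subsection{Proof of Theorem \ref{thm:loss}}\label{P:loss}

Let $\bs^*$ be uniform on $\Pi^*$ and independent of everything else. Then $\bs\bs^*$ is uniform on $\Pi(n)$, so data processing and the chain rule give
\begin{equation}\label{eq:sandwich}
I(G_1;G_2)-\log n!\le I(G_1;\bs(G_2))\le I(G_1;\bs^*(G_2)).
\end{equation}
Both inequalities appear in \cite{L}. When $\rho=O(q)$, we use Lemma \ref{lem:mix} with $T=V$ and $r_e=\rho$. The pair $(G_1,\bs^*(G_2))$ has law $\bar P$, and the product of its marginals is $Q$. With \eqref{eq:edgeinfo}, this gives
\[
I(G_1;\bs^*(G_2))=\KL(\bar P\|Q),\qquad I(G_1;G_2)=(1+o(1))n^2\rho^2/4 .
\]

\begin{proof}[Proof of part ii]
Let $g(\pi)$ be the number of cycles of $\pi$ of length at most $6$. In a uniform permutation, the expected number of $j$-tuples of distinct cycles with lengths $l_1,\dots,l_j$ is at most $1/(l_1\cdots l_j)$. As $\sum_{l\le6}1/l<3$, a uniform $\pi\in\Pi^*$ satisfies
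\begin{equation}\label{eq:cycles}
\p(g\ge j)\le\e\binom gj\le\frac{(3K)^j}{j!}.
\end{equation}
If a pair lies in an orbit of length $l\le3$, then $\pi^{2l}$ fixes both its endpoints. So there are at most $18g^2$ such orbits. For large $n$, Lemma \ref{lem:mix} i.\ gives
\[
\e_{\id}\ell_\pi\le\exp(18\rho^2g^2+n^2\rho^8)\le\exp(18\rho^2g^2+\rho^2).
\]

Let $J=n$ if $\rho^2\le1/n$, and $J=n/144$ otherwise. In both cases $e^{18\rho^2j}\le C\sqrt j$ for $1\le j\le J$. In the second case this holds because $\rho^2\le4\log n/n\le4\log(144j)/(144j)$. Using $e^z-1\le ze^z$, the permutations with $g\le J$ contribute to $\e_{\id}\bar\ell$ at most
\[
e^{\rho^2}\Big(1+18\rho^2\sum_{j\ge1}\frac{j^2(3KC\sqrt j)^j}{j!}\Big)=1+O(\rho^2).
\]
If $\rho^2\le1/n$, the first bound in Lemma \ref{lem:mix} iii.\ completes the proof.

Otherwise, consider the permutations with $g>J$ and exactly $f$ fixed points, and put $j=\max(f,\lceil J\rceil)$. By \eqref{eq:cycles}, their proportion is at most $\exp(-j\log n+O(n))$. Each has $R(F_\pi)\le\rho^2f^2/4\le(1-\epsilon/2)^2j\log n$. By Lemma \ref{lem:mix} ii., after summing over $f$, they contribute $e^{-\Omega(n\log n)}$ to $\e_{\id}[\bar\ell\one_{\mathcal G}]$. The second bound in Lemma \ref{lem:mix} iii.\ gives $\KL(\bar P\|Q)=O(\rho^2+n^2e^{-n})=O(\rho^2)$.
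\end{proof}

\begin{proof}[Proof of part i]
We may assume that $\rho/q\to\theta\in[0,\infty]$. For $\theta<2$ the claim follows from part ii. For $\theta\ge2$, by \eqref{eq:sandwich} it suffices to show that
\[
I(G_1;G_2)-I(G_1;\bs^*(G_2))\ge(1-o(1))n\log n.
\]
If $\theta$ is finite, this follows from Lemma \ref{lem:mix} iv.\ and convexity in $f$:
\[
\KL(\bar P\|Q)\le\max_{0\le f\le n}\Big(\frac{\rho^2f^2}4-f\log n\Big)+o(n\log n)=\Big(\frac{\theta^2}4-1+o(1)\Big)n\log n .
\]
If $\theta=\infty$, note that $\bs^*$ is independent of $\bs^*(G_2)$. Hence
\[
I(G_1;G_2)-I(G_1;\bs^*(G_2))=I\big(G_1;\bs^*\mid\bs^*(G_2)\big)=\log|\Pi^*|-H\big(\bs^*\mid G_1,\bs^*(G_2)\big).
\]
By Theorem \ref{thm:main}, graph matching recovers $\bs^*$ w.h.p. Fano's inequality shows that the conditional entropy is $o(n\log n)$, while $\log|\Pi^*|\sim n\log n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gain}}\label{P:gain}

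Let $\mathcal C$ be the isomorphism class of $G_2$. It is a function of $\bs(G_2)$, and also of $\widehat G$. Given $(G_1,\mathcal C)$, the graph $\bs(G_2)$ is uniform on $\mathcal C$. So $I(G_1;\bs(G_2))=I(G_1;\mathcal C)$, and by the chain rule
\begin{equation}\label{eq:gain}
I(G_1;\widehat G)-I(G_1;\bs(G_2))=H(\widehat G\mid\mathcal C)-H(\widehat G\mid G_1,\mathcal C).
\end{equation}
This is at most $\log n!$.

For a lower bound, note that given $(G_1,\mathcal C)$, the graph $\widehat G$ is uniform on the members of $\mathcal C$ with the largest overlap with $G_1$. There are $|\Opt|/|\mathrm{Aut}(G_2)|$ of these.

Next, relabeling both $G_1$ and $G_2$ by one element of $\Pi^*$ preserves their joint law. So the law of $\widehat G$ is invariant under $\Pi^*$, and given its $\Pi^*$-orbit, $\widehat G$ is uniform on that orbit. The orbit determines $\mathcal C$ and has at least $|\Pi^*|/|\mathrm{Aut}(G_2)|$ elements. Hence $H(\widehat G\mid\mathcal C)\ge\log|\Pi^*|-\e\log|\mathrm{Aut}(G_2)|$.

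It follows that \eqref{eq:gain} is at least $\log|\Pi^*|-\e\log|\Opt|$. Along any subsequence on which $\rho/q$ has a limit in $[0,\infty]$, Theorem \ref{thm:opt} iii.\ or Theorem \ref{thm:main} shows that $\log|\Opt|/(n\log n)\to0$ in probability. This ratio lies in $[0,1]$, so its expectation also tends to $0$. \qed

\subsection{Proof of Proposition \ref{prop:ex}}\label{P:ex}

Let $L_2$ be defined like $L$, with $v_{ab}^2$ in place of $v_{ab}$. Restricting to constant $\lambda$ gives
\begin{equation}\label{eq:const}
M(x)\le\inf_{h>0}\Big(h|x|+\frac{L_2(x)}{2h}\Big)=\sqrt{2|x|L_2(x)}.
\end{equation}
From $1/\lambda_a\le1/\min(\lambda_a,\lambda_b)\le1/\lambda_a+1/\lambda_b$ we also get
\begin{equation}\label{eq:two}
M(\gamma)\ge\sum_a\gamma_a\sqrt{s_a},\qquad M(x)\le\sum_ax_a\sqrt{2s_a}.
\end{equation}

\medskip\noindent\emph{Part i.}
Since $L(x)\ge\sum_ax_ad_a/2$, the second bound in \eqref{eq:two} gives $\tg\le\sqrt2\,\tl$. By Cauchy--Schwarz, $\sqrt{s_a}\ge d_a$, with equality exactly when row $a$ of $v$ is constant. As $v$ is symmetric, equality for all $a$ means that $v$ is constant. Since $L(\gamma)=\bar d/2$, both thresholds are at least $2$, and both exceed $2$ if $v$ is not constant. If $v$ is constant, then $\tl=2$, and \eqref{eq:const} gives $M(x)^2/L(x)^2\le4/(2-|x|)\le4$.

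\medskip\noindent\emph{Part ii.}
We may take $K\ge2$. Here $d_a=\bar d$ and $s_a=\bar s$ for all $a$, so $\tl$ has the stated value, and \eqref{eq:two} gives $\tg\ge\tl$. For $x\ne0$ put
\[
g_0=\frac K{|x|}\sum_ax_a(\gamma_a-x_a),\qquad g_1=\frac K{(K-1)|x|}\sum_{a\ne b}x_a(\gamma_b-x_b).
\]
Then $0\le g_0\le g_1$, because $\sum_{a\ne b}x_ax_b\le(K-1)\sum_ax_a^2$. For $j=1,2$ let
\[
\omega_j=\frac{(K-1)v_{\rm out}^j}{v_{\rm in}^j+(K-1)v_{\rm out}^j},\qquad\alpha_j=(1-\omega_j)g_0+\omega_jg_1 .
\]
Then $2L(x)=\bar d|x|(1+\alpha_1)$ and $2L_2(x)=\bar s|x|(1+\alpha_2)$. By \eqref{eq:const},
\[
\frac{M(x)^2}{L(x)^2}\le\tl^2\,\frac{1+\alpha_2}{(1+\alpha_1)^2}.
\]
If $v_{\rm out}\le v_{\rm in}$, then $\omega_2\le\omega_1$ and $\alpha_2\le\alpha_1$. Otherwise $\omega_1\ge1/2$ and $\alpha_2\le g_1\le2\alpha_1$. In both cases the last fraction is at most $1$.

\medskip\noindent\emph{Part iii.}
Let $\theta=2\sqrt{\bar s}/\bar d$ and $\lambda_a=\sqrt{\bar s}/2$ for all $a$. Put $y=\gamma-x$ and $h_{ab}=2v_{ab}/\bar d-v_{ab}^2/\bar s$. Since $\gamma^Th\gamma=1$,
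\[
\Phi(x,\lambda)-\theta L(x)=\tfrac12\sqrt{\bar s}\,\big(y^Thy-|y|\big).
\]
By assumption $h_{aa}\ge0$. So the right side is convex in each coordinate, and is maximized at a corner of $\mathcal X$. It vanishes at $y=\gamma$. At any other corner $|y|\le1-\min_a\gamma_a$, and $h_{ab}\le\bar s/\bar d^{\,2}$ gives $y^Thy\le|y|^2\bar s/\bar d^{\,2}\le|y|$. Hence $M\le\theta L$ on $\mathcal X$. \qed

\end{document}
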